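\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xs}{x^\star}
\newcommand{\us}{u^\star}
\newcommand{\ns}{\nu^\star}
\newcommand{\Ps}{P^\star}
\newcommand{\tx}{\tilde x}
\newcommand{\tu}{\tilde u}
\newcommand{\ts}{\tilde s}

\title{Solving the SLOPE problem at the cost of\\ coordinate descent for LASSO}
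\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the ``Sorted L-One Penalized Estimation'' (SLOPE) problem can be solved, for every sequence of weights and up to logarithmic factors, at the cost that accelerated coordinate descent guarantees for LASSO. If the dictionary has input size $N$ and columns of norm at most one, an $\varepsilon$-minimizer is found with high probability in $\Ot(N(1+\|\xs\|_2/\sqrt\varepsilon))$ operations, where $\xs$ is a minimizer. The guarantee of the accelerated proximal gradient method carries in addition the spectral norm of the dictionary, which lies between $\sqrt{n/m}$ and $\sqrt n$ for $n$ unit-norm columns in dimension $m$. The sorted $\ell_1$ norm is not separable, and coordinate descent applied to it need not converge to a minimizer. We use a safe sphere and the inequalities behind safe screening to \emph{learn} a separable penalty that can take its place. The learning procedure reads one column per step, and all its other work takes polylogarithmic amortized time per step.
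\end{abstract}

\section{Introduction}

Approximating a vector $y\in\R^m$ by a few columns of a dictionary $A\in\R^{m\times n}$ is a basic task in statistics and signal processing, and LASSO is its best-known convex formulation. Part of the success of LASSO is computational. The $\ell_1$ norm is a sum of functions of one variable, so the coefficients can be updated one at a time. The guarantees of the resulting coordinate methods involve the norms of the individual columns rather than the spectral norm of $A$ \cite{Nes12,FR15,LLX15}. This matters when the columns are numerous or correlated.

This paper deals with the SLOPE problem \cite{Bog15,FN16},
\begin{equation}\label{eq:primal}
\min_{x\in\R^n}\ P(x)\triangleq\tfrac12\|y-Ax\|^2+r(x),
\qquad r(x)\triangleq\sum_{k=1}^n\gamma_k|x|_{[k]},
\end{equation}
where $|x|_{[1]}\ge\dots\ge|x|_{[n]}$ are the sorted magnitudes of the entries of $x$, and the weights satisfy $\gamma_1>0$ and $\gamma_1\ge\dots\ge\gamma_n\ge0$. The usual regularization parameter is absorbed in the weights. Particular cases include LASSO, OSCAR \cite{BR08} and $\ell_\infty$ regularization. SLOPE is valued for its control of false discoveries \cite{Bog15} and for its ability to cluster correlated columns \cite{FN16}.

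The sorting in \eqref{eq:primal} couples all the coefficients, and this obstructs the two main ways of accelerating LASSO. The first one is screening. Larsson et al.\ \cite{LBW20} gave heuristic rules for SLOPE. Elvira and Herzet \cite{EH} gave safe ones: from a ball that contains the dual solution, they certify that some coefficients vanish. They observed significant speed-ups, but screening alone does not improve the worst-case cost, since there may be nothing to discard.

The second one is coordinate descent, which can stall at a non-optimal point of \eqref{eq:primal}. This has been singled out as the reason why SLOPE solvers lag behind LASSO solvers \cite{LKMW23,LBGMW25}. The hybrid method of these papers alternates full proximal gradient steps with coordinate steps on clusters. It is fast in practice but, to our knowledge, has no better worst-case guarantee than the proximal gradient method. General coordinate methods for non-separable penalties either call the proximal operator of the whole penalty at each step \cite{HKR20,AB22}, or smooth the penalty and have a cost proportional to $1/\varepsilon$ \cite{ATFC17}.

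We prove that non-separability costs only logarithmic factors. If the columns of $A$ have norm at most one, our method finds an $\varepsilon$-minimizer of \eqref{eq:primal} in
\begin{equation}\label{eq:intro}
\Ot\Big(N\Big(1+\frac{\|\xs\|}{\sqrt\varepsilon}\Big)\Big)
\end{equation}
operations, where $N$ is the size of the sparse input (Theorem~\ref{th:main}). This is the bound of accelerated coordinate descent for LASSO. It counts all operations and needs no assumption on the weights, on the correlations between columns or on the sparsity of $\xs$. It improves on the accelerated proximal gradient bound \cite{BT09,Bog15} by the factor $\|A\|_2$, up to logarithms, and this factor can reach $\sqrt n$.

Our starting point is the safe test of \cite{EH}. It involves one inequality for each cardinality $q$, and a safe sphere of radius $R$ determines that inequality up to an error $qR$. We do not test these inequalities but learn their Lagrange multipliers, which define a separable penalty. Sampling the columns produces an error of order $\sqrt q\,R$ per pass over the data. The optimal multipliers, weighted by $\sqrt q$, add up to at most $\|\xs\|\sqrt{1+\ln n}$. Together, these two facts lead to \eqref{eq:intro}.

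Several of our tools are known. Describing sorted sums by hinge functions is classical \cite{HLP,OT03}, and separable functions appear as multipliers of dominance constraints in \cite{DR03}. Our dual step is an anchored variance-reduced step in the style of \cite{CJST19,AM22}. The multipliers follow optimistic exponential weights with a second-order correction \cite{CMS07,SL14}. Our data structure combines kinetic tournaments \cite{BGH99} with Taylor expansions, which were used to maintain exponential weights in \cite{CJST20}. The main new step is the variance bound in Lemma~\ref{lem:mult}.

Section~\ref{sec:not} sets the notations and Section~\ref{sec:concepts} recalls what we need about coordinate descent and safe spheres. Section~\ref{sec:main} presents the method and its guarantees, which Section~\ref{sec:comp} compares with earlier ones. The proofs are gathered in Appendices~\ref{app:misc} and~\ref{app:proofs}.

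\section{Notations}\label{sec:not}

We write $\|\cdot\|$ for the Euclidean norm, $\|A\|_2$ for the spectral norm, $a_j$ for the $j$th column of $A$, and $(\cdot)_+=\max(\cdot,0)$. We set $\sign(0)=0$ and $|x|_{[n+1]}=0$. The closed ball of center $c$ and radius $R$ is $\Sp(c,R)$. The number of nonzero entries is denoted by $\nnz$, and $N\triangleq\nnz(A)+m+n$.

We fix a minimizer $\xs$ of \eqref{eq:primal} and let $\Ps=P(\xs)$ and $\us=y-A\xs$. An \emph{operation} is an arithmetic operation, a comparison, a square root or a uniform random draw, on real numbers. The notation $\Ot$ hides polylogarithmic factors, which are specified in Theorem~\ref{th:main}.

\section{Coordinate descent and safe spheres: main concepts}\label{sec:concepts}

For separable penalties we use the following result of Lin, Lu and Xiao.

\begin{proposition}[\cite{LLX15}]\label{prop:apcg}
Assume $\|a_j\|\le1$ for all $j$. Let $\mu>0$, let $\psi:\R\to[0,+\infty]$ be closed and convex with $\psi(0)=0$, and let
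\[
F(x)=\tfrac12\|y-Ax\|^2+\tfrac\mu2\|x\|^2+\sum_{j=1}^n\psi(x_j).
\]
After $k$ iterations started at $0$, the accelerated proximal coordinate gradient method returns a point $x$ with
\[
\E F(x)-\min F\le\Big(1-\frac1n\sqrt{\frac{\mu}{1+\mu}}\Big)^k\|y\|^2 .
\]
An iteration draws $j$ uniformly. It costs $\Oh(1+\nnz(a_j))$ operations and one evaluation of the proximal operator of a multiple of $\psi$.
\end{proposition}

This is \cite[Theorem~1]{LLX15} with coordinate Lipschitz constants $1+\mu$, in the implementation without full vector operations given in that paper. The initial constant of that theorem is at most $2(F(0)-\min F)\le\|y\|^2$. For LASSO, the choice $\mu=\varepsilon/\|\xs\|^2$ gives \eqref{eq:intro}.

A ball that contains the dual solution $\us$ is called a \emph{safe sphere}. Every approximate minimizer provides one, because
\begin{equation}\label{eq:sphere}
\|(y-Ax)-\us\|^2\le2\,(P(x)-\Ps)\qquad\text{for all }x,
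\end{equation}
see Appendix~\ref{app:opt}. For unit-norm columns and a safe sphere $\Sp(c,R)$, one of the rules of \cite[Theorem~4.3]{EH} states that $\xs_\ell=0$ as soon as
\begin{equation}\label{eq:test}
|a_\ell^\top c|+\sum_{k=1}^{q-1}|A_{\setminus\ell}^\top c|_{[k]}<\sum_{k=1}^q\gamma_k-qR
\qquad\text{for }q=1,\dots,n,
\end{equation}
where $A_{\setminus\ell}$ is $A$ without its $\ell$th column. This rule comes from the dual feasibility constraints
\begin{equation}\label{eq:feas}
\sum_{k=1}^q|A^\top u|_{[k]}\le\sum_{k=1}^q\gamma_k,\qquad q=1,\dots,n.
\end{equation}
We now put the same two objects, a safe sphere and the constraints \eqref{eq:feas}, to a different use.

\section{A coordinate method for SLOPE}\label{sec:main}

After stating our hypotheses, we introduce in Section~\ref{sec:surr} a family of separable upper bounds on $r$. Section~\ref{sec:learn} shows how to select a good one, and Section~\ref{sec:impl} gives the complete method and its cost.

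\subsection{Working hypotheses}

We assume throughout that
\begin{equation}\label{eq:hyp}
\|a_j\|\le1\ \text{ for all }j,\qquad \gamma_1\le n\|y\|.
\end{equation}
The second condition only excludes a trivial case. If it fails, then $r(x)\ge\gamma_1\|x\|_\infty\ge\ip{y}{Ax}$ for all $x$, and $0$ is a minimizer.

We also assume that a positive number $\rho\ge\|\xs\|$ is given; this is removed after Theorem~\ref{th:main}. We let $\omega_q$ be the smallest power of two with $\omega_q\ge\sqrt q$, and set
\begin{equation}
B\triangleq2\rho\sqrt{1+\ln n},\qquad K\triangleq184+10\ln(n+1).
\end{equation}

\subsection{Separable surrogates}\label{sec:surr}

For $q=1,\dots,n$ and $s\in\R^n$, define
\begin{equation}
h_q(\sigma)\triangleq(|\sigma|-\gamma_q)_+,\qquad
C_q\triangleq\sum_{k=1}^q(\gamma_k-\gamma_q),\qquad
H_q(s)\triangleq\sum_{j=1}^nh_q(s_j)-C_q.
\end{equation}
The inequalities $H_q(A^\top u)\le0$ are the classical way to write the system \eqref{eq:feas} without sorting. To a vector of multipliers $\nu\in\R_+^n$ we associate the penalty
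\begin{equation}\label{eq:Psi}
\Psi(x,\nu)\triangleq\sup_{s\in\R^n}\big\{\ip sx-\ip\nu{H(s)}\big\}=\sum_{j=1}^n\psi_\nu(x_j)+\ip\nu C,
\end{equation}
where $\psi_\nu$ is the Fenchel conjugate of $\sum_q\nu_qh_q$. The function $\Psi$ is jointly convex in $(x,\nu)$ and separable in $x$. Explicitly, let $\tau_q=\sum_{k\ge q}\nu_k$ and $\tau_{n+1}=0$. Then $\psi_\nu$ is even, vanishes at $0$, has slope $\gamma_q$ on $[\tau_{q+1},\tau_q]$ and is infinite beyond $\tau_1$.

The multipliers we would like to know are
\[
\ns_q\triangleq|\xs|_{[q]}-|\xs|_{[q+1]}.
\]
Order the indices by decreasing value of $|\xs_j|$, let $J_q$ consist of the first $q$ of them, and define the \emph{excess}
\begin{equation}
\Ex(s)\triangleq\sum_{q=1}^n\ns_q\sum_{j\notin J_q}h_q(s_j)\ \ge0 .
\end{equation}

\begin{lemma}\label{lem:surr}
The following statements hold.
\begin{enumerate}
\item[(i)] $\Psi(x,\nu)\ge r(x)$ for all $x\in\R^n$ and $\nu\in\R^n_+$.
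\item[(ii)] $\ip{\ns}{H(s)}\ge\ip s{\xs}-r(\xs)+\Ex(s)$ for all $s\in\R^n$.
\item[(iii)] $\Ex(A^\top\us)=0$.
\item[(iv)] $\sum_q\omega_q\ns_q\le B$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:surr}. By (i) and (ii), $\Psi(\cdot,\ns)$ lies above $r$ and touches it at $\xs$. If $\ns$ were known, SLOPE would therefore reduce to minimizing the function
\[
P_\nu(x)\triangleq\tfrac12\|y-Ax\|^2+\Psi(x,\nu)
\]
with $\nu=\ns$, whose penalty is separable.

\subsection{Learning a surrogate from a safe sphere}\label{sec:learn}

Let $Q(x,u)\triangleq\ip u{y-Ax}-\frac12\|u\|^2$, so that $\max_uQ(x,u)=\frac12\|y-Ax\|^2$. We look for a saddle point of $Q(x,u)+\Psi(x,\nu)$. Given a ball $\Sp(c,R)$, set
\begin{equation}\label{eq:param}
\alpha=\frac R{4B},\quad\beta=\frac5\alpha,\quad\eta=\frac1{10nR},\quad
T=\Big\lceil\frac{64KB}R\Big\rceil,\quad
\kappa=\frac{R}{Tn(\|c\|+3R+\gamma_1)} .
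\end{equation}
The procedure runs $T$ epochs of $n$ steps. Each epoch uses a fixed \emph{reference} $(\tx,\tu,\ts)$. The multipliers are encoded by scores $\Lambda_0,\dots,\Lambda_n$, where $\Lambda_0$ always equals $0$.

\begin{algo}[Learning a separable surrogate]\label{alg:learn}
Start with $\Lambda=0$, $\tx=0$, $\tu=z=c$ and $\ts_j=(|a_j^\top c|-R)_+$. In each of $T$ epochs, mark one of the $n$ steps uniformly at random, and perform each step as follows.
\begin{enumerate}
\item Add $\eta H_q(\ts)/\omega_q$ to $\Lambda_q$ for all $q\ge1$. Let $p$ be the probability vector proportional to $(e^{\Lambda_q})_{q=0}^n$. Let $\hat p$ be a probability vector with $\|\hat p-p\|_1\le\kappa$, computed deterministically and without using the mark. Set $\nu_q=B\hat p_q/\omega_q$ for $q\ge1$.
\item Let $u$ maximize $Q(\tx,v)-\frac\beta2\|v-\tu\|^2-\frac{\beta n}2\|v-z\|^2$ over $v\in\Sp(c,2R)$.
\item Define $x,s\in\R^n$ by
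\[
x_j=\operatorname*{argmin}_{w\in\R}\Big\{\psi_\nu(w)-w\,a_j^\top u+\frac\alpha2(w-\tx_j)^2\Big\},
\qquad s=A^\top u-\alpha(x-\tx).
\]
Compute and store $(x,u,s)$ in full only if the step is marked.
\item Draw $j$ uniformly in $\{1,\dots,n\}$, compute $x_j$ and $s_j$, and set $z=u-a_j(x_j-\tx_j)/\beta$.
\item Draw $\theta$ uniformly between $|\ts_j|$ and $|s_j|$. For all $q\ge1$, add $\eta\xi_q-(\eta\xi_q)^2$ to $\Lambda_q$, where
\[
\xi_q=\frac n{\omega_q}\,(|s_j|-|\ts_j|)\,\mathbf 1\{\theta>\gamma_q\}.
\]
\end{enumerate}
At the end of an epoch, the stored triple becomes the reference. Return the average $\bar\nu$ of $\nu$ over all $nT$ steps.
\end{algo}

\begin{theorem}\label{th:learn}
Assume $\us\in\Sp(c,R)$. With probability at least $1/2$, the output $\bar\nu$ of Algorithm~\ref{alg:learn} is such that some $\bar x\in\R^n$ satisfies
\[
P_{\bar\nu}(\bar x)\le\Ps+\frac{R^2}{16}\qquad\text{and}\qquad\|\bar x\|^2\le36KB^2 .
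\]
\end{theorem}

The proof is in Appendix~\ref{app:learn}. Its key point is the variance of $\xi_q$, which is an unbiased estimate of $(H_q(s)-H_q(\ts))/\omega_q$. The $q$ columns in $J_q$ contribute a factor $q$, which is cancelled by $\omega_q^2$. The other columns may be far more numerous, but they contribute only when their correlation exceeds $\gamma_q$. In that case they also increase the excess, and the term $\Ex(s)$ in Lemma~\ref{lem:surr}(ii) pays for them.

The safe sphere is used twice. It bounds the estimates $\xi_q$ uniformly, and it provides an initial reference $\ts$ with zero excess.

\subsection{Efficient implementation}\label{sec:impl}

As written, each step of Algorithm~\ref{alg:learn} changes all the scores and all the entries of $u$, which would cancel the benefit of reading a single column. However, within an epoch each score is an affine function of time, apart from the updates of step~5. These updates are constant on $\Oh(\log n)$ intervals of indices, because $\omega_q$ is a power of two. The following data structure exploits this.

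\begin{lemma}\label{lem:tree}
Let $\Lambda_0,\dots,\Lambda_n$ be affine functions of time, and let $0<\kappa<1$. Time advances through $i=1,\dots,n$. After each time $i$, arbitrary constants are added to the scores on $\Oh(\log n)$ intervals of indices, chosen online. Let $p^i$ be the probability vector proportional to $(e^{\Lambda_q(i)})_q$.

Then one can deterministically maintain an implicit probability vector $\hat p^i$ with $\|\hat p^i-p^i\|_1\le\kappa$, and return $\sum_i\hat p^i$ at the end, in $n\operatorname{polylog}(2n/\kappa)$ operations in total. At time $i$, the sum of $\hat p^i$ over any interval is available in $\operatorname{polylog}(2n/\kappa)$ operations.
\end{lemma}

\begin{lemma}\label{lem:cost}
An epoch of Algorithm~\ref{alg:learn} can be performed in $\Oh(N)+n\operatorname{polylog}(2n/\kappa)$ expected operations.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:tree} and~\ref{app:cost}.

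The point $\bar x$ of Theorem~\ref{th:learn} is the average of the vectors $x$ of step~3, most of which are never computed. We only need it to exist: once $\bar\nu$ is known, Proposition~\ref{prop:apcg} finds a point that is almost as good. By \eqref{eq:sphere}, this point gives a smaller safe sphere, and the process can be repeated.

\begin{algo}[Solving SLOPE]\label{alg:main}
Given $0<\varepsilon<\frac12\|y\|^2$ and $0<\delta<1$, let $S=\lceil\log_2(\|y\|^2/(2\varepsilon))\rceil$. Start with $\hat x=0$ and $R=\|y\|$. Perform $S$ stages of the following form, and return $\hat x$.
\begin{enumerate}
\item Set $c=y-A\hat x$ and $\mu=R^2/(288KB^2)$.
\item Repeat $\lceil4\ln(S/\delta)\rceil$ times:
\begin{enumerate}
\item compute $\bar\nu$ by Algorithm~\ref{alg:learn} on $\Sp(c,R)$;
\item run the method of Proposition~\ref{prop:apcg} with $\psi=\psi_{\bar\nu}$ for $\lceil n\sqrt{1+1/\mu}\,\ln(16\|y\|^2/R^2)\rceil$ iterations;
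\item replace $\hat x$ by the result if this decreases $P$.
\end{enumerate}
\item Replace $R$ by $R/\sqrt2$.
\end{enumerate}
\end{algo}

We can now state our main result.

\begin{theorem}\label{th:main}
Assume \eqref{eq:hyp} and $\rho\ge\|\xs\|$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:main} satisfies $P(\hat x)-\Ps\le\varepsilon$. The expected number of operations is
\[
\Ot\Big(N\Big(1+\frac\rho{\sqrt\varepsilon}\Big)\Big),
\]
where the hidden factor is a fixed polynomial in $\log(n+1/\delta+\|y\|^2/\varepsilon+\rho^2/\varepsilon)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The bound on the cost holds whether or not $\rho\ge\|\xs\|$. If no valid $\rho$ is known, one can therefore try $\rho=2^i\sqrt\varepsilon$ for $i=0,1,\dots$ and keep the best point. The expected cost up to and including the first valid guess is \eqref{eq:intro}. From then on, the best point is an $\varepsilon$-minimizer with probability at least $1-\delta$.

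\section{Comparison with existing guarantees}\label{sec:comp}

\subsection{Cost of solving SLOPE}

The table gives the leading term of the cost of several methods, for unit-norm columns and up to logarithmic factors.
\begin{center}
\begin{tabular}{lll}
\hline
Method & Penalty & Cost\\
\hline
Accelerated proximal gradient \cite{BT09,Bog15} & SLOPE & $N\|A\|_2\|\xs\|/\sqrt\varepsilon$\\
Acceleration in the $\ell_1$ geometry \cite{Nes05} & SLOPE & $N\|\xs\|_1/\sqrt\varepsilon$\\
Accelerated sampling of rows \cite{AZ18} & SLOPE & $n\sqrt{mn}\,\|\xs\|/\sqrt\varepsilon$\\
Accelerated coordinate descent \cite{FR15,LLX15} & separable & $N\|\xs\|/\sqrt\varepsilon$\\
Algorithm~\ref{alg:main} & SLOPE & $N\|\xs\|/\sqrt\varepsilon$\\
\hline
\end{tabular}
\end{center}
In the second line, the non-Euclidean proximal step is counted as free.

Since $\|A\|_2^2\ge n/m$ and $N=\Oh(mn)$, we gain a factor of order at least $\sqrt{n/m}$ over the first and third lines. The gain over the first line is of order $\sqrt n$ for strongly correlated dictionaries, such as the model with uniform entries used in \cite{EH}. The gain over the second line is $\sqrt k$ when $\xs$ consists of one cluster of $k$ nonzero coefficients.

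\subsection{Cost of identifying zeros}

For unit-norm columns, define the margin of column $\ell$ in test \eqref{eq:test} as
\[
\sigma_\ell\triangleq\min_{1\le q\le n}\frac1q\Big(\sum_{k=1}^q\gamma_k-|a_\ell^\top\us|-\sum_{k=1}^{q-1}|A_{\setminus\ell}^\top\us|_{[k]}\Big).
\]

\begin{corollary}\label{cor:screen}
Given $\sigma>0$ and $\rho\ge\|\xs\|$, one can compute a ball in $\Ot(N(1+\rho/\sigma))$ expected operations such that, with probability at least $1-\delta$, the ball is safe and every column with $\sigma_\ell>\sigma$ passes test \eqref{eq:test}.
\end{corollary}

The proof is in Appendix~\ref{app:main}. This is a probabilistic guarantee, whereas a sphere built from a computed duality gap is safe with certainty.

\section{Conclusions}

We showed that the worst-case guarantee \eqref{eq:intro} of accelerated coordinate descent extends from LASSO to SLOPE with arbitrary weights. A safe sphere allows one to learn a separable substitute for the sorted $\ell_1$ norm, and learning it costs no more, up to logarithmic factors, than solving the resulting separable problem.

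Our contribution is theoretical. The constants are not optimized, rounding errors are not analyzed, and we report no numerical experiment. We also leave open whether the linear rate of coordinate descent for strongly convex problems can be matched in the same way.

\appendix

\section{Miscellaneous results}\label{app:misc}

\subsection{Optimality conditions}\label{app:opt}

By Fermat's rule, $A^\top\us\in\partial r(\xs)$. Hence, for all $x$,
\begin{equation}\label{eq:saddle}
Q(x,\us)+r(x)\ge Q(\xs,\us)+r(\xs)=\Ps .
\end{equation}
Since $P(x)=Q(x,\us)+r(x)+\frac12\|y-Ax-\us\|^2$, this proves \eqref{eq:sphere}. As $r$ is a norm, we also have
\begin{equation}\label{eq:subgrad}
\ip{A^\top\us}{\xs}=r(\xs),\qquad\ip{A^\top\us}x\le r(x)\quad\text{for all }x .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:surr}}\label{app:surr}

(i) Let $s$ be a signed permutation of $\gamma$ with $\ip sx=r(x)$. Then $H_q(s)=0$ for all $q$, so \eqref{eq:Psi} gives $\Psi(x,\nu)\ge r(x)$.

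(ii) For $j\in J_q$, we use $h_q(s_j)\ge\sign(\xs_j)s_j-\gamma_q$. Since $q\gamma_q+C_q=\sum_{k\le q}\gamma_k$, we obtain
\[
H_q(s)\ge\sum_{j\in J_q}\sign(\xs_j)s_j-\sum_{k\le q}\gamma_k+\sum_{j\notin J_q}h_q(s_j).
\]
Multiply by $\ns_q$, sum over $q$, and use $\sum_{q\ge k}\ns_q=|\xs|_{[k]}$.

(iii) Let $s=A^\top\us$, fix $q$, and let $J=\{j:|s_j|>\gamma_q\}$. Apply \eqref{eq:subgrad} to the vector equal to $\sign(s_j)$ on $J$ and to zero elsewhere. This gives
\[
\sum_jh_q(s_j)\le\sum_{k\le|J|}(\gamma_k-\gamma_q)\le C_q ,
\]
so $H(s)\le0$. By (ii) and \eqref{eq:subgrad}, it follows that $\Ex(s)\le0$.

(iv) We have $\omega_q\le2\sqrt q$ and $\sqrt k-\sqrt{k-1}\le1/\sqrt k$. Summation by parts and the Cauchy--Schwarz inequality give
\[
\sum_q\omega_q\ns_q\le2\sum_k\frac{|\xs|_{[k]}}{\sqrt k}\le2\|\xs\|\sqrt{1+\ln n}\le B .
\]

\section{Proofs related to the algorithms}\label{app:proofs}

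\subsection{Proof of Theorem~\ref{th:learn}}\label{app:learn}

Fix $1\le T'\le T$ and consider the first $T'$ epochs. Their steps are indexed by $t=1,\dots,nT'$, and $t\in e$ means that step $t$ belongs to epoch $e$. A superscript $t$ denotes a value at step $t$; in particular, $z^t$ is the value of $z$ used to compute $u^t$. The reference of epoch $e$ is $(\tx_e,\tu_e,\ts_e)$, and we drop the subscript for the epoch that contains $t$.

The mark has no effect on its own epoch, so we regard it as drawn at the end of the epoch. For any continuous function $g$ that is known by then,
\begin{equation}\label{eq:mark}
n\,\E g(\tx_{e+1},\tu_{e+1},\ts_{e+1})=\sum_{t\in e}\E g(x^t,u^t,s^t).
\end{equation}
We write $\E_t$ for the expectation conditional on all that precedes the draw of $(j,\theta)$ at step $t$. Under this conditioning, $p^t$, $\nu^t$, $u^t$, $x^t$ and $s^t$ are fixed. Finally, let
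\[
V_x=\sum_t\E\|x^t-\tx\|^2,\qquad V_u=\sum_t\E\|u^t-\tu\|^2,\qquad V_s=\sum_t\E\,\Ex(s^t).
\]
We first bound the regret of the dual variable, then that of the multipliers.

\begin{lemma}\label{lem:dual}
We have
\[
\E\max_{v\in\Sp(c,2R)}\sum_t\big[Q(x^t,v)-Q(x^t,u^t)\big]\le180\,nBR+\frac{3\alpha}{10}V_x-\frac5{4\alpha}V_u .
\]
\end{lemma}

\begin{proof}
Let $v\in\Sp(c,2R)$. The function maximized in step~2 is $(\beta+\beta n)$-strongly concave, so
\begin{align*}
Q(\tx,v)-Q(\tx,u^t)\le{}&\frac\beta2\big(\|v-\tu\|^2-\|v-u^t\|^2-\|u^t-\tu\|^2\big)\\
&+\frac{\beta n}2\big(\|v-z^t\|^2-\|v-u^t\|^2\big).
\end{align*}
Let $\zeta^t=-na_j(x^t_j-\tx_j)$, where $j$ is the index drawn at step $t$. Then
\[
\bar\zeta^t\triangleq\E_t\zeta^t=-A(x^t-\tx),\qquad\E_t\|\zeta^t\|^2\le n\|x^t-\tx\|^2 .
\]
Replacing $\tx$ by $x^t$ in $Q(\tx,v)-Q(\tx,u^t)$ adds $\ip{\bar\zeta^t}{v-u^t}$. Moreover, since $z^{t+1}=u^t+\zeta^t/(\beta n)$,
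\[
\ip{\zeta^t}{v-u^t}=\frac{\beta n}2\big(\|v-u^t\|^2-\|v-z^{t+1}\|^2\big)+\frac{\|\zeta^t\|^2}{2\beta n}.
\]
We add these relations and sum over $t$. Using $z^1=\tu_1=c$ and $\|v-c\|\le2R$, we get
\begin{equation}\label{eq:dualsum}
\sum_t\big[Q(x^t,v)-Q(x^t,u^t)\big]\le4\beta nR^2+\sum_t\Big(\frac{\|\zeta^t\|^2}{2\beta n}-\frac\beta2\|u^t-\tu\|^2\Big)+M(v),
\end{equation}
where
\[
M(v)=\sum_t\ip{\bar\zeta^t-\zeta^t}{v-u^t}+\frac\beta2\sum_e\sum_{t\in e}\big(\|v-\tu_{e+1}\|^2-\|v-u^t\|^2\big).
\]

The function $M$ is affine, and $\E M(c)=0$ by \eqref{eq:mark}. Let $\bar u_e$ be the mean of $u^t$ over epoch $e$. Then
\[
\nabla M=\sum_t(\bar\zeta^t-\zeta^t)+\beta n\sum_e(\bar u_e-\tu_{e+1}).
\]
Both terms are sums of martingale differences. The first has second moment at most $nV_x$. The second has second moment at most $\beta^2nV_u$, because
\[
n\,\E\|\bar u_e-\tu_{e+1}\|^2=\sum_{t\in e}\E\|u^t-\bar u_e\|^2\le\sum_{t\in e}\E\|u^t-\tu_e\|^2 .
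\]
Therefore
\[
\E\max_{v\in\Sp(c,2R)}M(v)\le2R\big(\sqrt{nV_x}+\beta\sqrt{nV_u}\big)\le5\beta nR^2+\frac{V_x}\beta+\frac\beta4V_u .
\]
With \eqref{eq:dualsum}, the quantity in the lemma is at most $9\beta nR^2+\frac3{2\beta}V_x-\frac\beta4V_u$. It remains to substitute $\beta=5/\alpha=20B/R$.
\end{proof}

\begin{lemma}\label{lem:mult}
We have
\[
\sum_t\E\ip{\ns-\nu^t}{H(s^t)}\le\Big(\frac72+10\ln(n+1)\Big)nBR+\frac{3\alpha}{20}V_x+\frac3{40\alpha}V_u+V_s .
\]
\end{lemma}

\begin{proof}
\emph{Size of the updates.} As $\sum_q\nu^t_q\le B$, the entries of $x^t$ and $\tx$ lie in $[-B,B]$. Hence
\[
|s^t_j-a_j^\top c|\le2R+2\alpha B=5R/2 .
\]
The magnitudes of the entries of $\ts_1$ are within $R$ of those of $A^\top c$. Consequently,
\begin{equation}\label{eq:range}
d^t_j\triangleq|s^t_j|-|\ts_j|\quad\text{satisfies}\quad|d^t_j|\le5R,\qquad\text{and}\qquad|\eta\xi^t_q|\le\tfrac12 .
\end{equation}
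We also have $|H_q(s^t)|\le n(\|c\|+3R+\gamma_1)$.

Conditionally on $j$, we have $d^t_j\,\Pr(\theta>\gamma_q)=h_q(s^t_j)-h_q(\ts_j)$. It follows that
\begin{equation}\label{eq:moments}
\E_t\xi^t_q=\frac{H_q(s^t)-H_q(\ts)}{\omega_q},\qquad
\E_t(\xi^t_q)^2=\frac n{\omega_q^2}\sum_j|d^t_j|\,\big|h_q(s^t_j)-h_q(\ts_j)\big| .
\end{equation}

\emph{Regret of the weights.} Let $f^t_q=H_q(\ts)/\omega_q$ for $q\ge1$, and $f^t_0=\xi^t_0=0$. Let $Z_0$, $Z_1$ and $Z_2$ be the values of $\sum_qe^{\Lambda_q}$ at step $t$ before the first update of the scores, between the two updates, and after the second one. By Jensen's inequality,
\[
Z_0/Z_1=\sum_qp^t_qe^{-\eta f^t_q}\ge e^{-\eta\ip{p^t}{f^t}} .
\]
Since $e^{w-w^2}\le1+w$ for $w\ge-1/2$, \eqref{eq:range} gives $Z_2/Z_1\le1+\eta\ip{p^t}{\xi^t}$. Thus $\ln\sum_qe^{\Lambda_q}$ increases by at most $\eta\ip{p^t}{f^t+\xi^t}$ at step $t$.

This logarithm starts at $\ln(n+1)$ and is always at least $\ip{p^\star}\Lambda$, for any probability vector $p^\star$. Hence
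\[
\sum_t\ip{p^\star-p^t}{f^t+\xi^t}\le\frac{\ln(n+1)}\eta+\eta\sum_t\sum_qp^\star_q(\xi^t_q)^2 .
\]
We take $p^\star_q=\omega_q\ns_q/B$ for $q\ge1$ and put the remaining mass on $q=0$, which Lemma~\ref{lem:surr}(iv) allows. We then multiply by $B$ and take expectations using \eqref{eq:moments}. By the choice of $\kappa$ and the bound on $|H_q(s^t)|$, replacing $p^t$ by $\hat p^t$ changes the sum by at most $nBR$. We obtain
\begin{equation}\label{eq:regret}
\sum_t\E\ip{\ns-\nu^t}{H(s^t)}\le(1+10\ln(n+1))\,nBR+\sum_t\E W^t,
\end{equation}
where
\[
W^t=\frac1{10R}\sum_{q=1}^n\frac{\ns_q}{\omega_q}\sum_j|d^t_j|\,\big|h_q(s^t_j)-h_q(\ts_j)\big| .
\]
We split $W^t=W^t_{\rm out}+W^t_{\rm in}$ according to whether $j\notin J_q$ or $j\in J_q$.

\emph{Columns outside $J_q$.} Since $|d^t_j|\le5R$, $h_q\ge0$ and $\omega_q\ge1$, we have
\[
W^t_{\rm out}\le\tfrac12\big(\Ex(s^t)+\Ex(\ts)\big).
\]
The sphere $\Sp(c,R)$ is safe, so $|\ts_1|\le|A^\top\us|$ entrywise. By Lemma~\ref{lem:surr}(iii), this gives $\Ex(\ts_1)=0$. The later references are handled by \eqref{eq:mark}. Hence $\sum_t\E W^t_{\rm out}\le V_s$.

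\emph{Columns in $J_q$.} The function $h_q$ is $1$-Lipschitz in $|\sigma|$, so
\[
W^t_{\rm in}\le\frac1{10R}\sum_q\frac{\ns_q}{\omega_q}\sum_{j\in J_q}(d^t_j)^2 .
\]
By Lemma~\ref{lem:surr}(iv), we have $\sum_q\ns_q/\omega_q\le\sum_qq\,\ns_q/\omega_q\le B$. In the first epoch, \eqref{eq:range} then gives $W^t_{\rm in}\le\frac52BR$. In an epoch $e\ge2$,
\[
s^t-\ts_e=A^\top(u^t-\tu_e)-\alpha(x^t-\tx_e)+\alpha(\tx_e-\tx_{e-1}),
\]
and therefore
\[
\sum_{j\in J_q}(d^t_j)^2\le3q\|u^t-\tu_e\|^2+3\alpha^2\|x^t-\tx_e\|^2+3\alpha^2\|\tx_e-\tx_{e-1}\|^2 .
\]
By \eqref{eq:mark}, $n\,\E\|\tx_e-\tx_{e-1}\|^2=\sum_{t\in e-1}\E\|x^t-\tx_{e-1}\|^2$. Thus
\[
\sum_t\E W^t_{\rm in}\le\frac52nBR+\frac{3B}{10R}\big(V_u+2\alpha^2V_x\big).
\]
Inserting both bounds in \eqref{eq:regret}, with $B/R=1/(4\alpha)$, proves the lemma.
\end{proof}

We now prove the theorem. The optimality condition in step~3 reads $s^t_j\in\partial\psi_{\nu^t}(x^t_j)$. The supremum in \eqref{eq:Psi} is therefore attained at $s^t$:
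\[
\Psi(x^t,\nu^t)=\ip{s^t}{x^t}-\ip{\nu^t}{H(s^t)} .
\]
We combine this with Lemma~\ref{lem:surr}(ii) and with $\Ps\ge Q(\xs,u^t)+r(\xs)$ to get
\[
Q(x^t,u^t)+\Psi(x^t,\nu^t)-\Ps\le\ip{s^t-A^\top u^t}{x^t-\xs}+\ip{\ns-\nu^t}{H(s^t)}-\Ex(s^t).
\]
The first term on the right equals
\[
\frac\alpha2\big(\|\tx-\xs\|^2-\|x^t-\xs\|^2-\|x^t-\tx\|^2\big).
\]
By \eqref{eq:mark}, its expected sum over $t$ is
\[
\frac{\alpha n}2\big(\|\xs\|^2-\E\|\tx_{T'+1}-\xs\|^2\big)-\frac\alpha2V_x ,
\]
and $\frac{\alpha n}2\|\xs\|^2\le nBR/8$ because $\|\xs\|\le B$. Define
\[
G=\max_{v\in\Sp(c,2R)}\sum_t\big[Q(x^t,v)+\Psi(x^t,\nu^t)-\Ps\big],
\]
and add the bounds of Lemmas~\ref{lem:dual} and~\ref{lem:mult}. The terms in $V_s$ cancel. The coefficient of $V_x$ is $(\frac3{10}+\frac3{20}-\frac12)\alpha<0$, and that of $V_u$ is $(\frac3{40}-\frac54)/\alpha<0$. We are left with
\begin{equation}\label{eq:master}
\E G+\frac{\alpha n}2\,\E\|\tx_{T'+1}-\xs\|^2\le KnBR .
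\end{equation}

Taking $v=\us$ shows that $G\ge0$, by \eqref{eq:saddle} and Lemma~\ref{lem:surr}(i). Hence $\E\|\tx_{T'+1}-\xs\|^2\le8KB^2$ for every $T'\le T$. Let $\bar x$ be the average of $x^t$ over all $nT$ steps. By \eqref{eq:mark} and convexity, $\E\|\bar x-\xs\|^2\le8KB^2$.

Now take $T'=T$, and let $\hat v$ maximize $Q(\bar x,\cdot)$ over $\Sp(c,2R)$. Set
\[
\bar G=Q(\bar x,\hat v)+\Psi(\bar x,\bar\nu)-\Ps .
\]
By joint convexity of $\Psi$, we have $\bar G\le G/(nT)$, so $\E\bar G\le R^2/64$ by \eqref{eq:master}. By strong concavity of $Q(\bar x,\cdot)$, \eqref{eq:saddle} and Lemma~\ref{lem:surr}(i), we have $\bar G\ge\frac12\|\hat v-\us\|^2\ge0$. Two applications of Markov's inequality show that, with probability at least $1/2$,
\[
\bar G\le R^2/16\qquad\text{and}\qquad\|\bar x-\xs\|^2\le32KB^2 .
\]

On this event $\|\hat v-\us\|<R$, so $\hat v$ is interior to $\Sp(c,2R)$. It is then the unconstrained maximizer, which means that $\bar G=P_{\bar\nu}(\bar x)-\Ps$. Finally, $\|\bar x\|\le(1+\sqrt{32K})B\le6\sqrt K\,B$. \qed

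\subsection{Proof of Lemma~\ref{lem:tree}}\label{app:tree}

\emph{The approximation.} Place the indices, in order, at the leaves of a binary tree of height $D=\lceil\log_2(n+1)\rceil$, and let time run continuously. Each node has a \emph{leader}, which is a largest score in its subtree. At an internal node $v$, the child that provides the leader is the \emph{winner} and the other child is the \emph{loser}. Let $\Delta_v\ge0$ be the difference between their leaders. For every index $q$,
\[
e^{\Lambda_q-\max_k\Lambda_k}=\prod_ve^{-\Delta_v},
\]
where the product is over the nodes $v$ whose loser has $q$ in its subtree.

Let $L=\lceil\ln(6(n+1)D/\kappa)\rceil$, and let $\pi$ be the Taylor polynomial of degree $8L$ of $e^{-\Delta}$ at $0$. This degree is even, so Lagrange's remainder gives, for $0\le\Delta\le L$,
\[
0\le\pi(\Delta)-e^{-\Delta}\le\frac{L^{8L+1}}{(8L+1)!}\le e^{-L}.
\]
Set $\chi_v=\pi(\Delta_v)$ if $\Delta_v<L$ and $\chi_v=0$ if $\Delta_v>L$; either choice is allowed if $\Delta_v=L$. Let $w_q\ge0$ be the product above with $\chi_v$ in place of $e^{-\Delta_v}$.

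The two products differ by at most $De^{-L}(1+e^{-L})^D\le3De^{-L}$, and the exact ones sum to at least $1$. Hence $\hat p=w/\|w\|_1$ satisfies $\|\hat p-p\|_1\le6(n+1)De^{-L}\le\kappa$.

\emph{The stored data.} Set $G_v=1$ at the leaves, and
\begin{equation}\label{eq:rec}
G_v=G_{\mathrm{winner}}+\chi_v\,G_{\mathrm{loser}}
\end{equation}
at the internal nodes, so that $G_{\rm root}=\|w\|_1$. There are two kinds of \emph{events}. In an \emph{overtaking}, the leader of a loser catches up with that of the winner and has a larger slope. In a \emph{crossing}, some $\Delta_v$ passes through $L$. Between events and additions, $G_v$ is a polynomial in time of degree at most $8LD$. Adding a constant to the whole subtree of $v$ changes neither $G_v$ nor the times of the events in that subtree.

Each node stores:
\begin{itemize}
\item an additive offset, which applies to its whole subtree;
\item its leader, as an affine function that omits the offsets of its strict ancestors;
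\item the coefficients of $\chi_v$ and $G_v$;
\item the next event in its subtree.
\end{itemize}
Given the offset, these data are computed from those of the children in $\operatorname{poly}(L,D)$ operations. An addition on an interval changes $\Oh(D)$ offsets and requires recomputing $\Oh(D)$ nodes. An event requires recomputing one path to the root. To advance time, we process the events in chronological order. An interval is a union of $\Oh(D)$ subtrees, so the sum of $\hat p$ over it also costs $\operatorname{poly}(L,D)$ operations.

\emph{The number of events.} We use the folklore potential argument for kinetic segment trees. Call a node \emph{pending} if the leader of its loser has a strictly larger slope than that of its winner. Let $\Phi$ be the sum of $1+\operatorname{depth}(v)$ over the pending nodes. Initially $\Phi\le nD$, and an addition increases $\Phi$ by $\Oh(D^2)$.

Consider an overtaking at $v$. The node $v$ ceases to be pending. The ancestors that had the same leader as $v$ receive a leader of larger slope, so they cannot become pending. Only the first remaining ancestor can, and its depth is smaller than that of $v$. Thus $\Phi$ decreases by at least $1$. There are $\Oh(nD)$ additions, hence $\Oh(nD^3)$ overtakings.

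Each overtaking or addition modifies $\Oh(D)$ of the affine functions $\Delta_v$. Between two modifications, $\Delta_v$ crosses $L$ at most once. There are therefore $\Oh(nD^4)$ events, and the total cost is $n\operatorname{poly}(L,D)$.

\emph{The sum of the vectors.} Replace the value $1$ at leaf $q$ by an indeterminate $b_q$. The events and the polynomials $\chi_v$ are unchanged, and at time $i$ the root holds $G_{\rm root}(i;b)=\ip{w^i}b$. The applications of \eqref{eq:rec} made during the run, followed by evaluations at $i=1,\dots,n$, thus form an arithmetic circuit of size $n\operatorname{poly}(L,D)$ for the linear form
\[
b\longmapsto\sum_{i=1}^n\frac{G_{\rm root}(i;b)}{\|w^i\|_1}=\Big\langle\sum_{i=1}^n\hat p^i,\,b\Big\rangle .
\]
This circuit uses only additions and multiplications by numbers computed during the run. We record it and traverse it backwards, applying the chain rule as in \cite{BS83}. This gives the gradient $\sum_i\hat p^i$ at a cost proportional to the size of the circuit. \qed

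\subsection{Proof of Lemma~\ref{lem:cost}}\label{app:cost}

At the start of an epoch, we compute $A\tx$ in $\Oh(N)$ operations and $H(\ts)$ by sorting $|\ts|$. We read the current scores from the previous tree and initialize the structure of Lemma~\ref{lem:tree}, with slopes $\eta H_q(\ts)/\omega_q$.

Step~1 advances time by one unit. In step~5, $\xi_q$ vanishes outside the interval $\{q:\gamma_q<\theta\}$, where it depends on $q$ only through $\omega_q$. So step~5 consists of $\Oh(\log n)$ additions on intervals. At the end of the epoch, the structure returns the contribution of the epoch to $\bar\nu$.

For step~2, let $b=y-A\tx-c+\beta(\tu-c)$, which is fixed during the epoch. Then
\[
u-c=\lambda\big(b+\beta n(z-c)\big),\qquad
\lambda=\min\Big\{\frac1{1+\beta+\beta n},\frac{2R}{\|b+\beta n(z-c)\|}\Big\}>0 .
\]
We store $z-c$ in the form $\lambda_1v+\lambda_2b$ with $\lambda_1>0$, together with $\|v\|^2$, $\ip vb$ and $\|b\|^2$. Then $u-c$ has the same form, with new scalars obtained in $\Oh(1)$ operations. Computing $a_j^\top u$ costs $\Oh(1+\nnz(a_j))$ operations. So does the update of $z$ in step~4, which adds a multiple of $a_j$ to $v$.

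The entry $x_j$ is a value of the proximal operator of the piecewise linear function $\psi_\nu/\alpha$. It is found by locating $|\tx_j+a_j^\top u/\alpha|$ in the nonincreasing sequence $(\tau_q+\gamma_q/\alpha)_q$ by binary search. Each $\tau_q=B\sum_{k\ge q}\hat p_k/\omega_k$ requires $\Oh(\log n)$ interval sums.

The expected value of $\nnz(a_j)$ is $\nnz(A)/n$, and the marked step evaluates each column once. Summing these costs proves the lemma. \qed

\subsection{Proofs of Theorem~\ref{th:main} and Corollary~\ref{cor:screen}}\label{app:main}

We show that the invariant $P(\hat x)-\Ps\le R^2/2$ is preserved from one stage to the next with probability at least $1-\delta/S$. It holds initially, since $P(0)=\frac12\|y\|^2$ and $\Ps\ge0$.

Assume that it holds at the start of a stage. Then $\Sp(c,R)$ is safe by \eqref{eq:sphere}. In each repetition, Theorem~\ref{th:learn} gives, with probability at least $1/2$,
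\[
\min_x\Big\{P_{\bar\nu}(x)+\frac\mu2\|x\|^2\Big\}\le\Ps+\frac{R^2}{16}+18\mu KB^2=\Ps+\frac{R^2}8 .
\]
By Proposition~\ref{prop:apcg}, step~2(b) minimizes this function with expected error at most $R^2/16$. The error is thus at most $R^2/8$ with conditional probability at least $1/2$. Since $P\le P_{\bar\nu}$ by Lemma~\ref{lem:surr}(i), the repetition finds a point with $P(x)-\Ps\le R^2/4$ with probability at least $1/4$.

The repetitions are independent, so the stage fails with probability at most $(3/4)^{4\ln(S/\delta)}\le\delta/S$. After $S$ successful stages, $P(\hat x)-\Ps\le2^{-S-1}\|y\|^2\le\varepsilon$.

We turn to the cost. In every stage $R^2>2\varepsilon$, and $\|c\|\le\|y\|$ because $P(\hat x)\le P(0)$. Together with \eqref{eq:hyp}, this shows that $1/\kappa$ is polynomially bounded in $n$, $\|y\|^2/\varepsilon$ and $\rho^2/\varepsilon$. By Lemma~\ref{lem:cost}, step~2(a) costs $\Ot(NT)=\Ot(N(1+\rho/\sqrt\varepsilon))$ expected operations.

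Step~2(b) performs $\Ot(n(1+\rho/\sqrt\varepsilon))$ iterations. Each has expected cost $\Oh(N/n+\log n)$, since the breakpoints of $\psi_{\bar\nu}$ are known explicitly. Step~2(c) costs $\Oh(N+n\log n)$. The numbers of stages and repetitions are logarithmic, which proves Theorem~\ref{th:main}.

For Corollary~\ref{cor:screen}, apply the theorem with $\varepsilon=\sigma^2/8$, or take $\hat x=0$ if $\varepsilon\ge\frac12\|y\|^2$. Let $c=y-A\hat x$ and $R=\sigma/2$. By \eqref{eq:sphere}, the ball $\Sp(c,R)$ is safe with probability at least $1-\delta$. In that case, the left-hand side of \eqref{eq:test} exceeds its value at $\us$ by at most $qR$. The test is therefore passed whenever $\sigma_\ell>2R=\sigma$. \qed

\end{document}
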